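\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,times,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{result}{Result}
\newcommand{\acquire}{\texttt{acquire}}
\newcommand{\release}{\texttt{release}}
\newcommand{\retire}{\texttt{retire}}
\newcommand{\ejectx}{\texttt{eject}}
\title{Tight Time--Delay Tradeoffs for Acquire-Retire\\ with Arbitrary Primitives on Metadata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acquire-retire interface protects a shared resource between an acquire and a release, and delays the destruction of a retired resource until it is safe. Blelloch and Wei implement it for $P$ processes in expected constant time with $O(P^2)$ delayed retires. They conjecture that constant time is impossible if destruction must be precise, that is, immediate. We determine how far time and delay can be reduced when the implementation may apply \emph{any} atomic operation to its own memory but, like theirs, only reads the client's locations and is not told where a retired handle came from.

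Suppose that an acquire takes at most $a$ steps, and a retire with its eject at most $t$. We show that (1) the worst-case number of delayed retires is $\Omega(P\log P/(at))$, and (2) a precise implementation needs $at\ge P-1$, which proves the conjecture in this model. Both bounds are tight up to constant factors if unbounded atomic objects are allowed and local computation is free. In that setting, with a constant number of protected resources per process, constant time costs $\Theta(P\log P)$ delay, linear delay costs $\Theta(\sqrt{\log P})$ time, and precision costs $\Theta(\sqrt P)$ time. The $\Omega(P\log P)$ and $\Omega(\sqrt P)$ bounds also hold for expected costs against an adaptive adversary.
\end{abstract}

\section{Introduction}

We study how many dead resources a concurrent program has to keep in order to read live ones quickly. If one process reads a handle from a shared location while another overwrites it, the resource cannot be destructed until the reader is done. Blelloch and Wei~\cite{BW20} capture this problem with the \emph{acquire-retire} interface, which generalizes hazard pointers~\cite{Michael04} and pass-the-buck~\cite{HLMM05}. An \acquire{} reads a location and protects the handle it finds until the next \release{}. A \retire{} submits an overwritten handle, and an \ejectx{} returns a retired handle that is safe to destruct. In between, the retire is \emph{delayed}. Each retire is followed by a call to \ejectx{}, and we refer to the two calls together as a \emph{disposal}.

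For $P$ processes that each protect at most $c$ resources, Blelloch and Wei support every operation in constant time (expected for \ejectx{}) with $O(cP^2)$ delayed retires. The obvious lower bound is $cP$, since that many retired handles can be protected at once. They also conjecture that no constant-time implementation is \emph{precise}, meaning that a retired handle is ejected as soon as nobody holds it.

One might expect a strong enough primitive to remove both the extra delay and the imprecision. We show that no primitive on the implementation's own memory does so. We charge only for reading a client's location, which we call a \emph{probe}, and every other step is free. The model is given in full at the end of this section. Below, $H_n=1+1/2+\dots+1/n$, and a client is \emph{exclusive} if it stores each handle only once, in one location, and retires it directly after overwriting it.

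\begin{result}[Delayed Retires]\label{res:delay}
Suppose that every acquire makes at most $a$ probes, every disposal makes at most $t$ probes, and at most $D$ retires are delayed at any time. Then, even if all clients are exclusive,
\begin{enumerate}
\item $at(D+P)\ge (P-n)H_n$ for every $1\le n<P$, and
\item $D=\Omega\big(cP+P\log P/(at)\big)$.
\end{enumerate}
\end{result}

Constant time therefore forces $\Omega(P\log P)$ delayed retires, even when at most $P$ resources are ever protected. We know of no earlier lower bound for this interface that is superlinear in $P$. The bound places no limit on the time of a release. It applies equally to the protected-block memory reclamation problem of~\cite{BW20}, which is the problem solved by hazard pointers.

\paragraph{Precision.}
Our next bound needs much less than precision. Call a handle \emph{untouched} if it has never been in a location that was passed to an acquire, so that nobody can be protecting it. An implementation has \emph{slack} $d$ if, whenever no disposal is in progress, at most $d$ retires of untouched handles are delayed. Precise implementations have slack $0$.

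\begin{result}[Precise Ejection]\label{res:precise}
Suppose that an implementation has slack $d$, every acquire makes at most $a$ probes, and every disposal makes at most $t$ probes. Then, even if one process performs all disposals,
\begin{enumerate}
\item $at(d+1)\ge P-1$, and
\item if only exclusive clients need to be supported, we still have $(t+1)^a(d+1)\ge P+d$.
\end{enumerate}
\end{result}

This proves the conjecture of Blelloch and Wei for implementations that, like theirs, do not modify the client's locations. A precise implementation with a constant-time acquire needs $\Omega(P)$ time for a disposal, and every precise implementation has an operation that takes $\Omega(\sqrt P)$ time. The first item lets several locations point to one resource, which is retired when the last of them is overwritten. If such sharing is forbidden, the second item gives $\Omega(\log P/\log\log P)$ time.

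The algorithm of~\cite{BW20} uses randomness only for local hashing, which is free in our model. More substantial uses of randomness do not remove the two barriers.

\begin{result}[Randomization]\label{res:random}
Suppose that an implementation is safe in every execution, and that $a$, $t$ and $D$ are bounds in expectation against an adaptive adversary. Then
\begin{enumerate}
\item $a^2t(D+P)=\Omega(P\log P)$, and
\item if the implementation has slack $0$ in every execution, $at=\Omega(P)$.
\end{enumerate}
\end{result}

\paragraph{Matching implementations.}
In our model, Result~\ref{res:delay} and the bound $at\ge P-1$ for precise implementations are optimal up to constant factors.

\begin{result}[Implementations]\label{res:upper}
For all integers $a,t\ge1$, counting only shared-memory steps, there are deterministic implementations with $O(t)$ steps per retire, $O(1)$ steps per release and eject, and any one of the following:
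\begin{enumerate}
\item $O(a)$ steps per acquire and $O(cP+P\log P/(at))$ delayed retires, using one atomic object of unbounded size;
\item $O(1+P/t)$ steps per acquire and precise ejection, using one such object; or
\item $O(1+P/t)$ steps per acquire and slack $0$, using only read, write, compare-and-swap (CAS) and fetch-and-add (FAA). This version assumes that a handle is retired at most once, after its last copy is overwritten. It uses unbounded sequence numbers and a permanent counter per handle, and an eject may return several handles.
\end{enumerate}
\end{result}

The first two items are not meant to be practical. They show that a stronger lower bound would have to exploit a weakness of the primitives, such as their word size, or the cost of local computation.

\paragraph{Model and Assumptions.}
There are $P\ge2$ asynchronous processes and a sequentially consistent shared memory with two parts. The \emph{locations} hold handles. They belong to the client, which initializes and updates them without calling the implementation, and they remain readable throughout. The implementation can access a location only by a probe, and only after its address has been passed to some acquire. A probe returns the content of one location and has no other effect. The rest of memory is \emph{metadata}, which includes any headers attached to resources. In one step the implementation may apply an arbitrary atomic operation to all of the metadata.

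The number of locations and handles is unlimited and, as in~\cite{BW20}, the bounds $a$, $t$, $D$ and $d$ may not depend on it. We assume that an operation terminates if it runs alone. Outside Section~\ref{sec:random} all bounds are worst case, so we fix any coins and treat the implementation as deterministic. The lower bounds allow an eject to return any number of handles.

The model includes software atomic copy~\cite{BW19}, and hence the algorithm of Blelloch and Wei, which makes $O(1)$ probes per operation. It excludes instructions that access a location and metadata in the same step, such as a hardware memory-to-memory copy. It also excludes schemes that perform the updates themselves or keep counts inside the locations, such as split reference counts~\cite{Williams12}. In particular, we claim no lower bound for the reference-counted pointers or ownership cells of~\cite{BW20}, which need not be built from acquire-retire.

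\section{Acquire-Retire}

We restate the specification of~\cite{BW20} and then describe the adversary behind our lower bounds.

\begin{definition}[Specification]\label{def:spec}
Each process has $c\ge1$ slots, and the operations are linearizable.
\begin{itemize}
\item $\acquire(x,i)$ returns the handle that location $x$ holds at the linearization point, and occupies slot $i$ until the process calls $\release(i)$. The acquire is \emph{linked} to the next update of $x$, if there is one.
\item $\retire(h)$ is \emph{paired} with an earlier update in which the caller overwrote $h$. An update is paired with at most one retire.
\item $\ejectx()$ returns $\bot$, or is \emph{matched} with an earlier $\retire(h)$ and returns $h$. A retire is matched at most once.
\end{itemize}
There must be a matching with the following property. If an acquire is linked to an update, the update is paired with a retire, and the retire is matched with an eject, then the acquire is released before that eject.
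\end{definition}

A retire counts as delayed from the time it returns until its handle is ejected.

A \emph{reclamation client} retires each handle at most once. It does so directly after the update that overwrites the last copy of the handle, pairs the retire with that update, and never stores the handle again. Exclusive clients are a special case. All our lower bounds use reclamation clients, for which the matching is unique. Slack and precision are required only for these clients.

We adapt the definition of precision from~\cite{BBSW19}. Let every release also be followed by an eject, and regard the two as one operation. An implementation is \emph{precise} if every execution has a linearization in which the disposal of $h$ returns $h$ when no acquire holds $h$, and otherwise the last release of $h$ returns it.

\subsection{Related Work}

Hazard pointers~\cite{Michael04} have a lock-free acquire, and delay $O(cP^2)$ retires when their scans are amortized to constant time. Blelloch and Wei make the acquire constant time, and their later work with Anderson~\cite{ABW21} retains the quadratic bound. Pass-the-pointer~\cite{CRF21} has linear delay, but its acquire is only lock-free and its retire scans all slots. Nikolaev and Ravindran~\cite{NR20} give a wait-free scheme based on eras, whose delay depends on the number of live objects. Ben-David et al.~\cite{BBSW19} maintain the versions of a single location precisely, with a constant-time acquire and $O(P)$ time for the other operations. Bencivenga et al.~\cite{BHW26} remove the quadratic space overhead from the related problem of simulating LL/SC, using randomization and FAA. In these last two problems the implementation performs the updates, so our bounds do not apply.

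The lower bounds we know of are of a different kind. The ERA theorem~\cite{SP22} shows that three qualitative properties of reclamation schemes are incompatible. Aghazadeh and Woelfel~\cite{AW15} prove time--space tradeoffs for detecting ABAs with bounded base objects. Jafarizadeh~\cite{Jaf26} determines the number of buffers needed to publish records by a direct CAS, which is linear in the number of stalled processes. Jayanti's logarithmic time bound~\cite{Jay98} depends on the available primitives and does not cover FAA.

The closest technique comes from the Write-All problem of Kanellakis and Shvartsman~\cite{KS92}, in which unreliable processes must complete a given set of tasks. Buss et al.~\cite{BKRS96} show that $P$ asynchronous processes need $\Omega(P\log P)$ work for $P$ tasks, and that this is tight if all of memory can be read in one step. Our counting of stalled processes in Section~\ref{sec:delay} and our load balancing in Section~\ref{sec:sweep} are adaptations of their ideas. Acquire-retire, however, prescribes no tasks. A reader can retry or help other readers, and the implementation chooses which handles to hold back. The new step is to show that it must nevertheless probe the location of every waiting reader on that reader's behalf.

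\subsection{Keeping an Acquire Waiting}\label{sec:rounds}

A probe leaves no mark. While a reader is paused just after one, the other processes cannot tell which handle it saw, and yet they have to keep ejecting handles. The adversary watches which handles they eject, and then decides that the reader saw one of those.

The \emph{trace} of an execution is its sequence of invocations, responses and implementation steps, including the results of probes. It omits the client's updates. Executions with the same trace leave the implementation in the same state. We say that a location $x$ is \emph{spent} if
\begin{enumerate}
\item[(i)] every update of $x$ so far is paired with a retire whose handle has been ejected, and
\item[(ii)] nobody has probed $x$ since its last update, or since the start if there was no update.
\end{enumerate}

\begin{lemma}\label{lem:spent}
In an execution of a reclamation client, suppose that $x$ is spent and an acquire on $x$ is pending. If this acquire runs alone, it makes a probe before it returns.
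\end{lemma}

\begin{proof}
Suppose it returns $h$ without a probe. Replace the handle written by the last update of $x$, or the initial content if there was no update, with a handle $z\ne h$ that appears nowhere else. By (ii) the trace is unchanged. The client is still a reclamation client, and is still exclusive if it was before. Since the acquire does not return $z$, it must be linearized before some update of $x$, and so is linked to one. By (i), the retire paired with that update has been ejected. The acquire has not been released, which contradicts Definition~\ref{def:spec}.
\end{proof}

Split the processes into $n$ \emph{readers} and $m=P-n$ \emph{writers}. Reader $k$ calls \acquire{} once, on its own location $x_k$. The writers perform disposals, no two of them on the same handle. For each $k$ we reserve a separate handle $z_k$ that is never retired. Initially all readers are \emph{live}. The adversary can \emph{remove} a live reader, which then takes no more steps. We call $x_k$ live if reader $k$ is live.

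The adversary builds a trace in rounds, and supplies the updates afterwards. Let $L_j$ be the set of live readers after round $j$, with $L_0=\{1,\dots,n\}$. Round $j$ has four stages.
\begin{enumerate}
\item Each live reader in turn runs alone until its next step is a probe.
\item Each live reader makes that probe, which may be to any of $x_1,\dots,x_n$. The results are fixed in stage 4.
\item Only writers take steps. A writer may probe $x_k$ only after reader $k$ has been removed, and the result is $z_k$. Disposals can be left unfinished and resumed in a later round. Let $E_j$ be the set of handles whose retire is invoked in this stage and which are ejected by its end.
\item For each $k\in L_j$ the adversary chooses a handle $g_k^j\in E_j$. The probes of $x_k$ in stage 2 return $g_k^j$ if $k\in L_j$, and $z_k$ otherwise.
\end{enumerate}
This definition is not circular. No reader takes another step in the round after its probe, so the results in stage 2 have no effect on stage 3.

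\begin{lemma}\label{lem:realize}
The trace of rounds $1,\dots,j$ is the trace of an execution of a reclamation client in which every retired handle other than the handles $g_k^i$ is untouched. For any given $v\in L_j$, the execution can be chosen so that $x_v$ is spent at its end. If the handles chosen within each round are distinct, the client is exclusive.
\end{lemma}

\begin{proof}
For a reader $k$, let $\ell\le j$ be the largest index with $k\in L_\ell$. Location $x_k$ holds in turn
\[ g_k^1,\ g_k^2,\ \dots,\ g_k^\ell,\ z_k. \]
Consider a writer that is about to invoke $\retire(h)$. If $h=g_k^i$ for one or more $k$, the writer first overwrites each such $x_k$ with the next handle in its sequence, taking $x_v$ last if it is among them. Otherwise $h$ sits from the start in a scratch location of its own that is never acquired, and the writer overwrites it there with an unused handle. In both cases the retire is paired with the last overwrite. This is a reclamation client, it is exclusive if the choices are distinct, and the handles in scratch locations are untouched.

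We check the results of the probes. The handle $g_k^i$ is retired in stage 3 of round $i$. Hence $x_k$ holds $g_k^i$ during stage 2 of each round $i\le\ell$, and holds $z_k$ from the end of round $\ell$ on. Writers probe $x_k$ only in rounds after $\ell$. So every probe returns the value given in the trace.

Finally, the $i$th update of $x_v$ is paired with the retire of $g_v^i\in E_i$, which has been ejected. If $j\ge1$, the last update is in stage 3 of round $j$, where $x_v$ is not probed. If $j=0$, there are no updates or probes. Thus $x_v$ is spent.
\end{proof}

The lemma lets us apply the implementation's guarantees in the middle of stage 3. At any moment the adversary could \emph{cut the round short} by removing all remaining readers, which leaves nothing to choose in stage 4. This gives a legal execution with the same writer steps, in which all handles retired in the current round are untouched. The bounds on probes, delay and slack, as well as termination, all hold in that execution.

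\begin{lemma}\label{lem:rounds}
After $j$ rounds, stages 1 and 2 of round $j+1$ can be carried out without any live reader returning. Consequently, if every acquire makes at most $a$ probes, the adversary cannot complete $a$ rounds with $L_a\neq\emptyset$.
\end{lemma}

\begin{proof}
For $v\in L_j$, take the execution from Lemma~\ref{lem:realize} in which $x_v$ is spent. Stage 1 contains no probes or updates, so $x_v$ is still spent when it is the turn of $v$. By Lemma~\ref{lem:spent} and termination, $v$ reaches a probe. A reader in $L_a$ would therefore make $a+1$ probes.
\end{proof}

\section{Delayed Retires}\label{sec:delay}

If at most $D$ retires are delayed, then about $D$ disposals are enough to waste one probe of every live reader. The adversary needs to do this $a$ times while keeping one location away from the writers. We say that a writer is \emph{blocked} if its next step is a probe of a live location. The adversary gives up a reader only when all writers are blocked, and then picks the one that unblocks the most.

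\paragraph{Proof of Result~\ref{res:delay}.}
Let $F=D+P$, and suppose that $atF<mH_n$. Stage 3 of each round follows the two rules below, and ends as soon as its $F$th retire has been invoked.
\begin{itemize}
\item If some writer is not blocked, run the lowest-numbered such writer alone until it is blocked or completes a disposal. An idle writer starts a new disposal.
\item If all $m$ writers are blocked and $k$ readers are live, then some live location has at least $m/k$ writers about to probe it. Remove its reader, and let those writers make their probes.
\end{itemize}
Each use of a rule blocks a writer, completes a disposal, removes a reader or ends the stage, so the stage is finite.

When the stage ends, at most $m$ of its $F$ retires have not returned, and at most $D$ are delayed. Hence
\[ |E_j|\ge F-m-D=n\ge|L_j|, \]
and in stage 4 we can choose a different handle for each live reader. By Lemma~\ref{lem:realize} the client is exclusive.

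In $a$ rounds the writers start $aF$ disposals, and so make at most $atF$ probes. If all $n$ readers were removed in these rounds, the second rule would account for at least
\[ \sum_{k=1}^n \frac mk=mH_n>atF \]
probes. Therefore $L_a\ne\emptyset$, which contradicts Lemma~\ref{lem:rounds}. This proves (1).

For (2), let every process acquire $c$ handles, all different, and then let one process overwrite and dispose of all of them. None can be ejected, so $D\ge cP\ge P$. Now (1) with $n=\lfloor P/2\rfloor$ gives $2atD\ge (P/2)H_{\lfloor P/2\rfloor}$. \qed

\section{Precise Ejection}\label{sec:precise}

With slack $d$, a round needs only $d+1$ disposals, because a single ejected handle can be placed in every live location. If handles cannot be shared, each surviving reader needs an ejected handle of its own, and the live set shrinks geometrically.

\paragraph{Proof of Result~\ref{res:precise}.}
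Take one writer and $n=P-1$ readers. In stage 3 the writer performs some number $F$ of complete disposals. Whenever it is about to probe a live location, we remove that location's reader. This removes at most $tF$ readers. If we cut the round short after these disposals, all $F$ handles are untouched, so at most $d$ of them are delayed. Hence $|E_j|\ge F-d$.

For (1), take $F=d+1$ and choose the same handle of $E_j$ for all live readers. After $a$ rounds at least $P-1-at(d+1)$ readers are live. By Lemma~\ref{lem:rounds} this number is not positive.

For (2), define $k_j=(t+1)^{a-j}(d+1)-d$ for $0\le j\le a$. Then $k_a=1$ and
\[ k_{j-1}-t(k_j+d)=k_j. \]
Suppose that $k_0\le P-1$. In round $j$ take $F=k_j+d$. If the round starts with at least $k_{j-1}$ live readers, at least $k_j$ remain, and we remove more until exactly $k_j$ remain. Since $|E_j|\ge k_j$, we can choose distinct handles, so the client is exclusive. We end with $|L_a|=1$, contradicting Lemma~\ref{lem:rounds}. Hence $k_0\ge P$, which is (2). \qed

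\section{Randomization}\label{sec:random}

We now let processes flip coins. An \emph{adaptive adversary} controls the client and the schedule and sees the entire past, but not future coins. The implementation must satisfy Definition~\ref{def:spec} in every execution, and an operation running alone must terminate with probability one. It has \emph{expected bounds} $a$, $t$ and $D$ if the following hold for every adversary.
\begin{itemize}
\item The first acquire of any fixed process makes at most $a$ probes in expectation.
\item For each $i$, the $i$th disposal to be invoked makes at most $t$ probes in expectation, counting zero if there is none.
\item The expected number of delayed retires when the adversary stops is at most $D$.
\end{itemize}
By averaging, the bounds also hold when the adversary, and the process in the first condition, are chosen at random in advance. Lemma~\ref{lem:spent} still applies, because it concerns individual executions. In particular $a\ge1$.

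The adversary of Section~\ref{sec:rounds} looks ahead in two ways: it knows which handles will be ejected and which readers will survive. We replace both with random guesses.

\paragraph{Proof of Result~\ref{res:random}.}
Let $R=\lceil2a\rceil$. Both parts use the following client, which depends on a number $F$ and a \emph{victim} reader $v$. For each $j\le R+1$, fix a separate list of $F$ handles, to be retired in order in round $j$. Choose $g^j$ uniformly and independently from list $j$. Every listed handle starts in a scratch location of its own, and all of $x_1,\dots,x_n$ start with $g^1$. Before retiring $h$, a writer overwrites the scratch location of $h$. If $h=g^j$, it then overwrites every live location with $g^{j+1}$, taking $x_v$ last. The retire is paired with the last overwrite. When reader $k$ is removed, the client overwrites $x_k$ with $z_k$.

We run stages 1 to 3 for $R$ rounds, with probes returning the actual contents. A reader that returns takes no further steps, but counts as live until it is removed. Call the run \emph{good} if it completes $R$ rounds, $v$ stays live, and for each $j\le R$ the handle $g^j$ is ejected in round $j$. In a good run $x_v$ is spent at the start of every round, so $v$ makes $R$ probes by Lemma~\ref{lem:spent}. Since $5R/8>a$, the run must be good with probability less than $5/8$.

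For (1), take $n=\lfloor P/2\rfloor$ and $F=\lceil 8R(D+m)\rceil$, and put $\mu=m(H_n-1)$. Assume that $P$ is large enough that $H_n-1\ge32$, and suppose that $RFt\le\mu/16$. Order the readers uniformly at random, and let $v$ be the last. Schedule stage 3 as in Section~\ref{sec:delay}, except that the second rule removes the first live reader in this order. If that reader is $v$, the adversary \emph{gives up} and stops.

We first bound the probability of giving up. For $k=n,\dots,2$, let $X_k$ be the number of writers unblocked by the removal made when $k$ readers are live. If the $R$ rounds end before that removal, put $X_k=m/k$. The trace before a removal depends on the order only through the readers already removed, so the next one is uniform among the live readers. Hence, conditioned on the past trace and removals, $X_k$ lies in $[0,m]$ and has mean $m/k$, and so has variance at most $m^2/k$. The variables $X_k-m/k$ are martingale differences. Thus $\sum_kX_k$ has mean $\mu$ and variance at most $m\mu$, and Chebyshev's inequality gives
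\[ \Pr\Big[\sum_kX_k<\mu/2\Big]\le\frac{4m}{\mu}\le\frac18. \]
If the adversary gives up, the writers have made at least $\sum_kX_k$ probes. They make at most $RFt\le\mu/16$ probes in expectation, so they make $\mu/2$ or more with probability at most $1/8$. The adversary therefore gives up with probability at most $1/4$.

Next we bound the probability of a wrong guess. Up to the end of round $j$, the choice of $g^j$ affects the trace only through the results of the probes in stage 2 of that round. These have no effect on the writers, whose own probes return the handles $z_k$. So the event that round $j$ completes, and the set of handles ejected in it, are jointly independent of $g^j$. Apply the delay bound to the adversary that stops after round $j$, or earlier if it gives up. The expected number of handles in list $j$ that are not ejected, counting zero if the round does not complete, is then at most $D+m$. It follows that
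\[ \Pr[\text{round $j$ completes and $g^j$ is not ejected in it}]\le\frac{D+m}{F}\le\frac1{8R}. \]
The run is thus good with probability at least $1-1/4-1/8=5/8$, a contradiction. Hence $RFt>\mu/16$. Since $R=O(a)$ and $F=O(a(D+P))$, this proves (1).

For (2), take one writer, $n=P-1$ and $F=1$, and schedule stage 3 as in Section~\ref{sec:precise}. The writer would take the same steps in round $j$ if each live location $x_k$ had been given $z_k$ in place of $g^j$. In that execution $g^j$ is untouched, so it is ejected by its own disposal. The run is therefore good unless $v$ is removed. The trace does not depend on $v$, and at most $Rt$ readers are removed in expectation. So some choice of $v$ is removed with probability at most $Rt/(P-1)$. This must exceed $3/8$, which gives $at=\Omega(P)$. \qed

\section{Matching Implementations}

Our implementations combine familiar ingredients: epochs~\cite{Fraser04}, round-robin helping~\cite{Herlihy91}, helping readers before a clock advances~\cite{NR20}, and passing on responsibility for a protected handle~\cite{HLMM05}.

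The first two keep all metadata in one atomic object, the \emph{manager}. A call to it is a single step in our model. Alternatively, the universal construction of Fatourou and Kallimanis~\cite{FK11} implements any sequential object wait-free, with $O(1)$ accesses per call to one FAA object and one LL/SC object of sufficient size.

The manager stores an \emph{epoch} number, which only increases, and the handle held by each slot. An acquire begins by opening a \emph{request} with a unique name, which records its location and slot. Any process can make an \emph{attempt} on an open request $\rho$, in three steps.
\begin{enumerate}
\item It obtains $\rho$, its location and the current epoch $e$ from the manager.
\item It probes the location and gets a handle $h$.
\item It calls the manager again. If $\rho$ is still open and the epoch is still $e$, the manager closes $\rho$ and puts $h$ in its slot.
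\end{enumerate}
An acquire makes attempts on its own request until the request is closed, and returns the handle in its slot. Every one of these attempts except the last ends with the request open, and so contains an epoch change. A release clears the slot.

The first manager call of a retire \emph{registers} it. The retire is \emph{admitted} at some point when the epoch is larger than it was at registration. At the end of every call, as long as some handle has more admitted retires than there are slots holding it, the manager takes one of those retires out of the admitted set and \emph{frees} it. Ejects return only the handles of freed retires, once each. The two implementations differ in whom a retire helps and when the epoch changes.

\begin{lemma}\label{lem:safe}
Any implementation of this form satisfies Definition~\ref{def:spec}, even with multiple retires of the same handle. Moreover, if a request is closed using a probe that precedes the registration of a retire, then it is closed before that retire is admitted.
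\end{lemma}

\begin{proof}
Linearize an acquire at the probe of the attempt that closes its request. The request is open throughout that attempt, so this point lies within the acquire. Linearize the other operations at their first manager call, or anywhere if they make none.

The probe and the closing occur in the same epoch $e$. A retire registered after the probe is admitted in an epoch larger than $e$, which proves the second claim. In particular, once a $\retire(h)$ is admitted, every unreleased acquire linked to its update has $h$ in its slot. An acquire is linked to only one update. So when the admitted retires of $h$ outnumber the slots holding $h$, one of them has no unreleased linked acquire. We regard this retire as the one that is freed, which defines the required matching.
\end{proof}

\subsection{Bounded Delay}\label{sec:sweep}

Fix a batch size $B\ge2P$. After every $B$th registration, the manager increments the epoch and admits the $B$ retires of that batch. Freed retires go into a shared pool, from which an eject takes one if it can.

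After registering, a retire makes $t$ \emph{helping} attempts, whose targets the manager picks from a set $S$ of open requests. A request leaves $S$ when it is closed. If a target is needed and $S$ is empty, the manager starts a new \emph{sweep} by putting all open requests into $S$. If there are none, the attempt is skipped. The target is a member of $S$ with the smallest \emph{load}, where the load of a request is the number of helping attempts in progress on it.

\paragraph{Proof of Result~\ref{res:upper}(1).}
We first bound the delay. When the pool is empty, the manager holds fewer than $B$ retires that are not yet admitted and at most $cP$ admitted ones. Since the pool was last empty, every eject has taken a retire from it. Each process calls \ejectx{} between any two of its retires, so the number held by the manager has grown by at most $P$ in that time. At most $P$ more have been taken but not yet returned. The delay is therefore at most $B+(c+2)P$.

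We now bound the time of an acquire. Let $I$ be an interval throughout which its request $\rho$ is open, and in which the epoch changes $s\ge1$ times. At least $(s-1)B$ retires register in $I$, and all but $P$ of them finish in $I$. No attempt is skipped while $\rho$ is open. So at least $t((s-1)B-P)$ helping attempts start in $I$. They belong to at most two sweeps, because a sweep that starts in $I$ contains $\rho$ and outlasts $I$.

Each of these attempts is in progress at an epoch change in $I$, at the end of $I$, or when its target closes. (The last case includes an attempt that closes the target itself.) The first two cases account for at most $(s+1)P$ attempts. For the third, consider a member of $S$ that closes when $|S|=k$. When it was last picked, it had the smallest load among at least $k$ requests, whose loads summed to at most $P$. So its load on closing is at most $P/k+1$. Each value $k\le P$ occurs at most once in a sweep, which gives at most $P(H_P+1)$ attempts per sweep. Hence
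\[ t\big((s-1)B-P\big)\le(s+1)P+2P(H_P+1), \]
or equivalently $(s-1)(tB-P)\le 2P(H_P+2)+tP$. As $B\ge2P$, we have $tB-P\ge tB/2$, and so
\[ s\le2+\frac{4P(H_P+2)}{tB}. \]
Choose $B=\max\{2P,\lceil4P(H_P+2)/(at)\rceil\}$. Then the epoch changes at most $a+2$ times while $\rho$ is open, so the acquire makes at most $a+3$ attempts. The delay is $O(cP+P\log P/(at))$, the other step bounds are immediate, and safety follows from Lemma~\ref{lem:safe}. \qed

\subsection{Precision}

Divide the processes into $b=\lceil P/t\rceil$ blocks of size at most $t$, numbered from $0$. The call that registers a retire returns the epoch $e$ and the open requests of block $e\bmod b$. This serves as the first step of an attempt on each of them, and the retire completes these attempts one by one. Its last call increments the epoch if the epoch is still $e$, and then admits the retire. A call frees at most one retire, whose handle is given to the caller and returned by its next eject.

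\paragraph{Proof of Result~\ref{res:upper}(2).}
A retire is admitted in a later epoch than it was registered in, so Lemma~\ref{lem:safe} applies. Suppose that a process in block $\beta$ opens a request in epoch $e_0$, and let $e\in(e_0,e_0+b]$ satisfy $e\equiv\beta\pmod b$. The epoch can move from $e$ to $e+1$ only through a retire that registered in epoch $e$ and completed all its attempts in epoch $e$. After those attempts the request is closed. So the epoch changes at most $b$ times while the request is open, and the acquire makes at most $b+1$ attempts.

For precision, consider a reclamation client, and linearize the disposal of $h$ at its admission. Every probe that sees $h$ precedes the registration. By Lemma~\ref{lem:safe}, from the admission onward the slots holding $h$ are exactly those of the linearized, unreleased acquires that return $h$. If there are none, the admission frees the retire. Otherwise the last release of $h$ frees it. \qed

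\subsection{Standard Instructions}

Figure~\ref{fig:faa} replaces the manager of the precise implementation with one counter per handle, using a claim bit in the style of Valois~\cite{Valois95} and Michael and Scott~\cite{MS95}. The low bit of \texttt{cnt[h]} says that $h$ is retired and unclaimed. The other bits count the slots and attempts that hold $h$. An attempt that goes on to fail can hold back the one handle it probed, which is why we claim slack $0$ rather than precision. An eject returns and empties the local list \texttt{out}.

\begin{figure}[t]
\begin{lstlisting}
shared: epoch = 0; Loc[P]; Req[P] = empty; cnt[h] = 0 for every handle h
local:  slot[c]; out = empty list

void add(T h, int k) {                  // FAA returns the old value
  if (FAA(&cnt[h], k) + k == 1 && CAS(&cnt[h], 1, 0)) out.push(h); }

void attempt(int p, Ticket r, T* x, int e) {
  T h = *x;
  FAA(&cnt[h], 2);
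  if (!(epoch == e && CAS(&Req[p], r, h))) add(h, -2); }

T acquire(T* x, int i) {
  Loc[pid] = x;  r = new_ticket();  Req[pid] = r;
  while (Req[pid] == r) attempt(pid, r, x, epoch);
  return slot[i] = Req[pid]; }

void release(int i) { add(slot[i], -2); }

void retire(T h) {
  int e = epoch;
  for (p in block e mod b) {
    r = Req[p];
    if (is_ticket(r)) attempt(p, r, Loc[p], e); }
  CAS(&epoch, e, e+1);
  add(h, 1); }
\end{lstlisting}
\caption{Slack $0$ from CAS and FAA, for process \texttt{pid}. Tickets are never reused and are distinguishable from handles.}
\label{fig:faa}
\end{figure}

\paragraph{Proof of Result~\ref{res:upper}(3).}
Consider an attempt whose CAS on \texttt{Req[p]} succeeds. Its ticket was in \texttt{Req[p]} from before its location was determined until the CAS, or else the attempt is the owner's own. In either case it probed the right location during the acquire, and we linearize the acquire at that probe.

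Let $h$ be the handle it read and $e$ its epoch argument, which was read before the probe. The retire of $h$ starts after the probe, so it reads an epoch of at least $e$, and the epoch exceeds $e$ by the time it calls \texttt{add(h,1)}. The attempt saw the epoch equal to $e$ after adding $2$. Its increment therefore precedes \texttt{add(h,1)}, and stays in place until the release. The counter is even before \texttt{add(h,1)}, so it cannot equal $1$ before that release. Only \texttt{add(h,1)} sets the low bit, so $h$ is claimed at most once. This proves safety.

An untouched handle is never probed, so its own retire moves the counter from $0$ to $1$ and claims it. Hence the slack is $0$. Finally, a retire that moves the epoch from $e$ to $e+1$ saw epoch $e$ in all its attempts, so every ticket it found in its block has been replaced. As in the proof of (2), an acquire makes at most $b+1$ attempts. \qed

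\section{Conclusion}

An implementation that only reads the client's locations, and is not told where retired handles came from, has to probe locations on behalf of waiting readers. No atomic operation on metadata can combine these probes. Counting them shows that the quadratic delay of Blelloch and Wei cannot be brought below $\Omega(P\log P)$ without giving up constant time, and that precision takes $\Omega(\sqrt P)$ time. Both bounds are attained when the primitives are unrestricted.

Our matching implementations are not in the pointer-width model of~\cite{BW20}, and we have not shown that the full tradeoff of Result~\ref{res:delay} can be attained there. We also do not know whether the factor $a^2$ in Result~\ref{res:random} can be replaced by $a$, or whether the $\Omega(\log P/\log\log P)$ bound for exclusive clients is tight.

\end{document}
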